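# EXACT CODERIVATIVE CALCULATION FOR POLYHEDRAL NORMAL CONES UNDER PERTURBATIONS OF THE CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(x;\Delta(A,b))$ be the normal cone at $x$ to the polyhedron $\Delta(A,b)=\{x\in\mathbb R^n: Ax\le b\}$. Suppose that the whole vector $b$ and an arbitrary prescribed set $V$ of rows of $A$ vary freely. We compute exactly the Fréchet and the normal (Mordukhovich) coderivatives of the multifunction $(x,A_V,b)\mapsto N(x;\Delta(A,b))$ at every point of its graph, with no constraint qualification. For $V=\emptyset$ the normal coderivative was estimated from above by Yao and Yen [16] and computed by Huy and Yao [9]. For a variable matrix, the published results known to us give equality under linear independence of the active rows, and only upper estimates under positive linear independence. We also show that, for rational data, testing membership in a value of the normal coderivative is complete for the existential theory of the reals. The test is in NP if the matrix is fixed or if the argument of the coderivative is nonzero.

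*2020 Mathematics Subject Classification.* 49J53, 49J52, 49K40, 90C31, 68Q17.

*Key words and phrases.* Polyhedral normal-cone operator, matrix perturbations, normal coderivative, nonunique multipliers, existential theory of the reals.

## 1. Introduction

Stationary points of quadratic programs, and equilibria of many linearly constrained models, are solutions of an *affine variational inequality*

$$0\in Mx+q+N(x;\Delta(A,b)).\tag{1.1}$$

Here $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $N(x;\Delta(A,b))$ is the normal cone of convex analysis to $\Delta(A,b)=\{x:Ax\le b\}$, taken to be empty at infeasible points. The only nonsmooth term of (1.1) is the last one. Its coderivative is therefore what one has to know in order to apply generalized differentiation [10, 15] to the stability of (1.1), or to optimization problems having (1.1) as a constraint.

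Let $A_i$, $i\in J=\{1,\dots,m\}$, be the rows of $A$. Split $J$ into a set $V$ of *variable* rows and a set $F=J\setminus V$ of *fixed* rows; either set may be empty. We are concerned with the multifunction

$$\Psi(x,A_V,b):=N(x;\Delta(A,b)),\qquad \Omega:=\operatorname{gph}\Psi .\tag{1.2}$$

For a polyhedron that does not move, the normal coderivative was found by Dontchev and Rockafellar [3]; see also Henrion, Mordukhovich and Nam [7]. Yao and Yen [16, Theorems 4.3 and 4.5] let $b$ vary, which is the case $V=\emptyset$, and proved an upper estimate. In the same setting, Nam [11] obtained an exact formula for linearly independent active rows, Qui [12] computed the Fréchet coderivative without that assumption, and Huy and Yao [9] gave exact formulas for both coderivatives with no regularity assumption. Thus the case $V=\emptyset$ is settled.

Less is known when the matrix moves. The graph is then in general not a finite union of polyhedra, and it need not be closed. For $V=J$, Qui [13] proved upper estimates under positive linear independence of the active rows. Colombo, Henrion, Hoang and Mordukhovich [2, Lemma 4.2 and Theorem 4.3] gave an upper estimate under the same condition, with equality under linear independence. Another exact formula, derived from a second-order chain rule, is due to Qui and Tuan [14]. The estimate of [2] is a basic tool in the optimal control of sweeping processes; see [6]. Gfrerer and Outrata [5] dealt with nonunique multipliers for an unperturbed nonlinear system by means of a 2-regularity condition. We know of no published exact formula for the normal coderivative of (1.2) that allows both a variable matrix and linearly dependent active rows.

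The purpose of this paper is to give such a formula *for every $V$ and at every point of the graph* (Theorems 4.7 and 4.10). Its new ingredients are two dimension bounds, one on the support of a multiplier and one on a subspace of linear relations. For $V=J$ and a nonzero argument of the coderivative, the result is particularly simple: one adds a single cardinality restriction to the estimate of [2], and no qualification is needed (Corollary 4.11). At the zero argument one also has to search for a subspace. Unless $\mathrm{NP}=\exists\mathbb R$, this search cannot be replaced by a choice of index sets followed by linear programming, even for positively linearly independent rows (Theorem 5.1).

Four sections follow. Section 2 fixes the definitions and describes the closure of $\Omega$ through multipliers of Fritz John type. Fréchet normals are computed in Section 3, and the normal coderivative in Section 4. Section 5 contains the complexity result.

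## 2. Normal cones, coderivatives, and multipliers

For a subset $C$ of a Euclidean space and $z\in\overline C$, the *Fréchet normal cone* $\widehat N(z;C)$ consists of all $z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in C$. The *Mordukhovich normal cone* $N(z;C)$ consists of all limits of vectors $z_k^*\in\widehat N(z_k;C)$ with $z_k\in\overline C$ and $z_k\to z$. As in [16], points of the closure are admitted, so neither cone changes when $C$ is replaced by $\overline C$. Remark 4.9 treats the convention in which $z_k\in C$. For a multifunction $G$ and $y\in G(z)$, the *normal coderivative* is

$$D^*G(z,y)(y^*)=\{z^*:(z^*,-y^*)\in N((z,y);\operatorname{gph}G)\}.$$

The *Fréchet coderivative* is defined in the same way from $\widehat N$.

We write $\operatorname{pos}$ for the convex conic hull, with $\operatorname{pos}\emptyset=\{0\}$. Faces are always nonempty. Recall that each face of a finitely generated cone is exposed and is generated by the generators it contains. Besides the Farkas lemma, we use Hoffman's lemma [8]: for each matrix $B$ there is $\kappa>0$ such that

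$$\operatorname{dist}(z,\{z':Bz'\le d\})\le\kappa\|(Bz-d)_+\|$$

for all $z$ and all $d$ for which the system is consistent.

It is useful to treat the normal vector $v$ as one more variable row. Put

$$a_0=-v,\qquad a_i=A_i^\top\ \ (i\in J),\qquad J_0=\{0\}\cup J,\qquad K=\{0\}\cup V .$$

A *configuration* is a family $a=(a_i)_{i\in J_0}$ in which the vectors $a_i$, $i\in F$, have their prescribed values. Configurations are identified with points of $(\mathbb R^n)^K$.

For $T\subset J_0$, let $\mathbb R^T$ be the space of vectors in $\mathbb R^{J_0}$ supported in $T$, and let $\mathbf 1_T$ be the indicator vector of $T$. The unit vectors are denoted by $e_i$. For $\nu\in\mathbb R^{J_0}$, let $\nu_T$ be its projection on $\mathbb R^T$, and put

$$a\nu=\sum_{i\in J_0}\nu_ia_i,\qquad \sigma(\nu)=\sum_{i\in K}\nu_i .$$

We shall work with the sets

$$\ker_Ta=\{\nu\in\mathbb R^T:a\nu=0\},\qquad Z_T=\ker_{T\cap F}a,$$

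$$\Lambda_T(a)=\{\mu\in\ker_Ta:\ \mu\ge0,\ \sigma(\mu)=1\},\qquad G_T=\{a:\Lambda_T(a)\ne\emptyset\}.$$

The subspace $Z_T$ is the same for all configurations. Elements of $\Lambda_T(a)$ are called *multipliers*. For $a\in G_T$, the set of *essential* indices is

$$E_T(a)=\{j\in T:\mu_j>0\text{ for all }\mu\in\Lambda_T(a)\}=\{j\in T:a\notin G_{T\setminus\{j\}}\}.$$

Finally, for $y\in\mathbb R^n$, let $a\ominus y$ be the configuration obtained by subtracting $y$ from every $a_i$ with $i\in K$. Then

$$(a\ominus y)\nu=a\nu-\sigma(\nu)y.\tag{2.1}$$

**Lemma 2.1.** (i) *Let $a^k\to a$ and $\mu^k\in\Lambda_T(a^k)$. Along a subsequence there are $\tilde\mu^k\in\Lambda_T(a^k)$ with $\tilde\mu^k_K=\mu^k_K$ that converge to an element of $\Lambda_T(a)$. In particular, $G_T$ is closed.*

(ii) *Every $a\in G_T$ is a limit of configurations $a'$ for which $\Lambda_T(a')$ contains a vector with support $T$.*

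*Proof.* (i) The vectors $\mu_K^k$ lie in a simplex, so $y^k=-a^k\mu_K^k$ is bounded. The system $\eta\in\mathbb R^{T\cap F}_+$, $a\eta=y^k$ has the solution $\mu_F^k$, and its matrix does not depend on $k$. By Hoffman's lemma it has solutions $\eta^k$ forming a bounded sequence. Take a convergent subsequence of $\tilde\mu^k=\mu_K^k+\eta^k$.

(ii) Let $\mu\in\Lambda_T(a)$ and $\mu'=(\mu+\varepsilon\mathbf 1_T)/\sigma(\mu+\varepsilon\mathbf 1_T)$. By (2.1), $\mu'\in\Lambda_T(a\ominus a\mu')$, and $a\mu'\to0$ as $\varepsilon\downarrow0$. □

For a slack vector $s\in\mathbb R^m_+$, put $I(s)=\{i\in J:s_i=0\}$ and $I_0(s)=\{0\}\cup I(s)$. Let

$$\Gamma=\{(a,s):s\ge0,\ a\in G_{I_0(s)}\}.$$

**Lemma 2.2.** *A point $\omega=(x,A_V,b,v)$ lies in $\overline\Omega$ if and only if $(a,s)\in\Gamma$, where $s=b-Ax$. A quadruplet $\omega^*=(x^*,A_V^*,b^*,v^*)$ is a Fréchet (resp., Mordukhovich) normal to $\Omega$ at such a point if and only if $x^*=-A^\top b^*$ and $(a^*,b^*)$ is a Fréchet (resp., Mordukhovich) normal to $\Gamma$ at $(a,s)$, where*

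$$a_0^*=-v^*,\qquad a_i^*=(A_i^*)^\top+b_i^*x\quad(i\in V).\tag{2.2}$$

*Proof.* The map $(x,A_V,b,v)\mapsto(x,a,s)$ is a diffeomorphism. By the Farkas lemma it carries $\Omega$ onto $\mathbb R^n\times\Gamma'$, where $\Gamma'$ consists of those $(a,s)\in\Gamma$ for which some $\mu\in\Lambda_{I_0(s)}(a)$ has $\mu_0>0$. Since $I_0(s')\subset I_0(s)$ for $s'$ near $s$, Lemma 2.1(i) shows that $\Gamma$ is closed. By Lemma 2.1(ii), $\Gamma'$ is dense in $\Gamma$.

Under a diffeomorphism, both normal cones are transformed by the adjoint of the derivative [15, Exercise 6.7]. This adjoint sends $(0,a^*,b^*)$ to the quadruplet with components $x^*=-A^\top b^*$, $(A_i^*)^\top=a_i^*-b_i^*x$, $b^*$, and $v^*=-a_0^*$. □

Whenever a vector $b^*\in\mathbb R^m$ is given, we write

$$P=\{i\in J:b_i^*>0\},\qquad Q=\{i\in J:b_i^*<0\}.\tag{2.3}$$

## 3. Fréchet coderivative of the multifunction $(x,A_V,b)\mapsto N(x;\Delta(A,b))$

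In this section $(a,s)\in\Gamma$ is fixed and $I_0=I_0(s)$. For $V=\emptyset$, the role of the indices at which some multiplier vanishes is known from [16, Lemma 4.1] and [12]. We begin with necessary conditions.

**Lemma 3.1.** *If $(a^*,b^*)\in\widehat N((a,s);\Gamma)$, then*

$$P\subset E_{I_0}(a),\qquad Q\subset I_0,\tag{3.1}$$

*and either $a^*=0$ or the following holds:*

$$\begin{gathered}\text{all }\mu\in\Lambda_{I_0}(a)\text{ have the same part }\mu_K,\text{ and there is }w\ne0\text{ with}\\ a_i^*=\mu_iw\ \ (i\in K),\qquad \langle w,a_i\rangle\ge0\ \ (i\in I_0).\end{gathered}\tag{3.2}$$

*Proof.* Let $j\in J$. If $j\notin I_0$, then $s_j$ can be moved slightly in both directions within $\Gamma$, so $b_j^*=0$. If $j\in I_0\setminus E_{I_0}(a)$, then $a\in G_{I_0\setminus\{j\}}$ and $s_j$ can be increased, so $b_j^*\le0$. This gives (3.1).

Take $\mu\in\Lambda_{I_0}(a)$. For each $d\in(\mathbb R^n)^K$ with $\sum_{i\in K}\mu_id_i=0$ we have $(a+d,s)\in\Gamma$. Hence $a^*$ is orthogonal to the subspace of such $d$, that is, $a_i^*=\mu_iw$ for some $w$ and all $i\in K$. Summing gives $w=\sum_{i\in K}a_i^*$, which does not depend on $\mu$. If $a^*\neq0$, then $w\ne0$ and $\mu_K$ is determined by $a^*$.

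For $i\in I_0$ and $t>0$, put $\tau=t/\sigma(\mu+te_i)$. By (2.1), a positive multiple of $\mu+te_i$ belongs to $\Lambda_{I_0}(a\ominus\tau a_i)$. Thus $(a\ominus\tau a_i,s)\in\Gamma$, and letting $t\downarrow0$ gives $-\langle w,a_i\rangle\le0$. □

These conditions are also sufficient.

**Lemma 3.2.** *If (3.1) holds, and either $a^*=0$ or (3.2) holds, then $(a^*,b^*)\in\widehat N((a,s);\Gamma)$.*

*Proof.* Let $(a^k,s^k)\to(a,s)$ in $\Gamma$, and let $k$ be large. Then $I_0(s^k)\subset I_0$. For $j\in P$, the closed set $G_{I_0\setminus\{j\}}$ does not contain $a$, so it does not contain $a^k$. This forces $s_j^k=0$. Consequently,

$$\langle b^*,s^k-s\rangle=\sum_{j\in Q}b_j^*s_j^k\le0,$$

which settles the case $a^*=0$.

Under (3.2), choose $\mu^k\in\Lambda_{I_0}(a^k)$. Lemma 2.1(i) and the uniqueness of $\mu_K$ give $\mu_K^k\to\mu_K$. Moreover,

$$\sum_{i\in K}\mu_i^k\langle w,a_i^k-a_i\rangle=\langle w,a^k\mu^k-a\mu^k\rangle=-\langle w,a\mu^k\rangle\le0 .$$

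Therefore $\langle a^*,a^k-a\rangle\le\sum_{i\in K}(\mu_i-\mu_i^k)\langle w,a_i^k-a_i\rangle=o(\|a^k-a\|)$. □

Lemmas 2.2, 3.1 and 3.2 give the next statement. The Fréchet coderivative of $\Psi$ is obtained from it by changing the sign of $v^*$.

**Theorem 3.3.** (Fréchet normal cone to $\Omega$). *Let $\omega=(x,A_V,b,v)\in\overline\Omega$ and $I_0=I_0(b-Ax)$. With the notation (2.2) and (2.3), one has $\omega^*\in\widehat N(\omega;\Omega)$ if and only if $x^*=-A^\top b^*$, (3.1) holds, and either $a^*=0$ or (3.2) holds.*

## 4. Normal coderivative of the multifunction $(x,A_V,b)\mapsto N(x;\Delta(A,b))$

To pass to the limit in Theorem 3.3, we must decide which indices can be made essential simultaneously by a small motion of the variable vectors.

Call a set $X\subset\mathbb R^{J_0}$ *$P$-monotone* if

$$\nu\in X,\quad \nu_i\ge0\ \text{ for all } i\notin P\qquad\Longrightarrow\qquad\nu\ge0 .$$

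For an affine subspace $X$, this is checked by $|P|$ linear programs.

For $S\subset T\subset J_0$, let $C_T=\operatorname{pos}\{a_i:i\in T\cap F\}$, let $\Phi_T(S)$ be the smallest face of $C_T$ containing $\{a_i:i\in S\cap F\}$, and put

$$d_T(S)=|S\cap K|+\dim\Phi_T(S).$$

This number is the same for all configurations and is nondecreasing in $S$.

From here until Lemma 4.6, $T$ and $P$ are index sets with $0\in T\subset J_0$ and $P\subset T\setminus\{0\}$.

**Definition 4.1.** (i) A *certificate of the first kind* for $(a,T,P)$ is a pair $(\mu,w)$ with $\mu\in\Lambda_T(a)$ and $w\in\mathbb R^n\setminus\{0\}$ such that

$$\langle w,a_i\rangle\ge0\ \ (i\in T),\qquad\langle w,a_j\rangle=0\ \ (j\in P),\tag{4.1}$$

$$\mu+Z_T\ \text{ is $P$-monotone},\tag{4.2}$$

$$d_T(P\cup\operatorname{supp}\mu)\le n.\tag{4.3}$$

(ii) A *certificate of the second kind* for $(a,T,P)$ is a $P$-monotone linear subspace $L$ such that

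$$Z_T\subset L\subset\ker_Ta,\qquad\dim L\ge|T|-n,\qquad L\cap\Lambda_T(a)\ne\emptyset.\tag{4.4}$$

Both notions involve only the data at the given point. Studying a vector configuration through its space of linear relations, as in (ii), is the idea of Gale duality [17, Lecture 6]; we need no result of that theory.

The first two lemmas explain where (4.3) and (4.2) come from. For $a\in G_T$, the set $\Pi_T(a)=\{\mu_K:\mu\in\Lambda_T(a)\}$ is a nonempty polytope.

**Lemma 4.2.** *Let $\pi$ be a vertex of $\Pi_T(a)$, and let $S'$ be the union of the supports of all $\mu\in\Lambda_T(a)$ with $\mu_K=\pi$. Then*

$$d_T(S')\le1+\dim\operatorname{span}\{a_i:i\in S'\}.$$

*Proof.* By averaging, choose $\mu\in\Lambda_T(a)$ with $\mu_K=\pi$ and support $S'$. Put $y=a\mu_F$. A face of $C_T$ contains $y$ exactly when it contains all $a_i$, $i\in S'\cap F$. Hence $y$ lies in the relative interior of $\Phi=\Phi_T(S')$.

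If $i\in T\cap F$ and $a_i\in\Phi$, then $y-\varepsilon a_i\in C_T$ for small $\varepsilon>0$. So $y=a\eta$ for some $\eta\in\mathbb R_+^{T\cap F}$ with $\eta_i>0$, and the multiplier $\pi+\eta$ shows that $i\in S'$. It follows that $\Phi=\operatorname{pos}\{a_i:i\in S'\cap F\}$.

Suppose that the vectors $a_i$, $i\in S'\cap K$, are affinely dependent modulo $\operatorname{span}\Phi$. Then there is $\nu\in\ker_{S'}a$ with $\sigma(\nu)=0$ and $\nu_K\ne0$. Both $\mu\pm\varepsilon\nu$ are multipliers for small $\varepsilon$, which is impossible because $\pi$ is a vertex. These vectors are therefore affinely independent in $\operatorname{span}\{a_i:i\in S'\}/\operatorname{span}\Phi$, and the inequality follows. □

**Lemma 4.3.** *If $\mu^k\in\Lambda_T(a^k)$, $P\subset E_T(a^k)$ for all $k$, and $\mu^k\to\mu$, then $\mu+Z_T$ is $P$-monotone.*

*Proof.* Suppose that some $\nu'\in\mu^k+Z_T$ is nonnegative outside $P$ and has a negative entry. The last nonnegative point of the segment from $\mu^k$ to $\nu'$ belongs to $\Lambda_T(a^k)$ and vanishes at an index of $P$. This contradicts $P\subset E_T(a^k)$. So $\mu^k+Z_T$ is $P$-monotone.

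Now let $\nu\in\mu+Z_T$ be nonnegative outside $P$. The system

$$\nu'\in\mu^k+Z_T,\qquad \nu_i'\ge0\quad(i\notin P)$$

is solved by $\mu^k$, its matrix does not depend on $k$, and its residual at $\nu$ tends to zero. By Hoffman's lemma it has solutions $\nu^k\to\nu$. These are nonnegative, hence so is $\nu$. □

The following alternative is the main step.

**Lemma 4.4.** *Let $a^k\to a$, with $a^k\in G_T$ and $P\subset E_T(a^k)$ for all $k$. Then $(a,T,P)$ has a certificate of the first or of the second kind.*

*Proof.* We pass to subsequences without further mention. The sets $G_{T\setminus\{j\}}$, $j\in P$, are closed and do not contain $a^k$. By Lemma 2.1(ii), after moving $a^k$ by less than $1/k$, we may assume that $\Lambda_T(a^k)$ contains a vector $\bar\mu^k$ with support $T$.

The subspace $L^k=\ker_Ta^k$ is $P$-monotone. Indeed, suppose that $\nu\in L^k$ is nonnegative outside $P$ and has a negative entry. For the largest $t$ with $\bar\mu^k+t\nu\ge0$, this vector vanishes at an index of $P$ and has a positive entry at $0$. After normalization it contradicts $P\subset E_T(a^k)$.

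We may assume that the $L^k$ have the same dimension and converge to a subspace $L$, in the sense that the orthogonal projections converge. Then $Z_T\subset L\subset\ker_Ta$ and $\dim L\ge|T|-n$. By Lemma 2.1(i), $L$ meets $\Lambda_T(a)$. If $L$ is $P$-monotone, it is a certificate of the second kind.

Otherwise, there are $j\in P$ and $\nu\in L$ such that $\nu$ is nonnegative outside $P$ and $\nu_j<0$. Since $L^k$ is $P$-monotone, the Farkas lemma gives $c^k\in\mathbb R_+^{T\setminus P}$ with $c^k-e_j\perp L^k$. A cluster point $\bar c$ of $(c^k)$ would satisfy $\nu_j=\langle\bar c,\nu\rangle\ge0$. Hence $\|c^k\|\to\infty$, and a cluster point $c$ of $c^k/\|c^k\|$ satisfies

$$0\ne c\in\mathbb R_+^{T\setminus P},\qquad c\perp L.\tag{4.5}$$

We use $c$ to construct a certificate of the first kind.

If the vectors $a_i$, $i\in T$, do not span $\mathbb R^n$, take any $w\ne0$ orthogonal to all of them. If they do, then $L=\ker_Ta$ by comparison of dimensions, and (4.5) gives $w\ne0$ with $\langle w,a_i\rangle=c_i$ for $i\in T$. In both cases (4.1) holds.

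Since $c\perp Z_T$, there is $u\in\mathbb R^n$ with $c_i=\langle u,a_i\rangle$ for $i\in T\cap F$. For $\mu'\in\Lambda_T(a^k)$ we get

$$\langle c,\mu'\rangle=\sum_{i\in T\cap K}\mu_i'\big(c_i-\langle u,a_i^k\rangle\big).$$

This is a linear function of $\mu_K'$. It is positive at $\bar\mu_K^k$, hence at some vertex $\pi^k$ of $\Pi_T(a^k)$. We may assume that the set $S'$ associated with $\pi^k$ in Lemma 4.2 does not depend on $k$. Then

$$P\subset S',\qquad d_T(S')\le n+1,\qquad c_l>0\ \text{ for some }l\in S'.$$

By Lemma 2.1(i), there are $\mu^k\in\Lambda_{S'}(a^k)$ converging to some $\mu\in\Lambda_{S'}(a)$. Lemma 4.3 gives (4.2). As $\mu\in L$, we have $\langle c,\mu\rangle=0$. Thus $c$ vanishes on $S=P\cup\operatorname{supp}\mu$, and $S\subset S'\setminus\{l\}$.

If $l\in K$, then $|S\cap K|<|S'\cap K|$. If $l\in F$, note that $\langle u,\cdot\rangle\ge0$ on $C_T$. So $C_T\cap u^\perp$ is a face containing all $a_i$, $i\in S\cap F$, but not $a_l$. Then $\Phi_T(S)$ is a proper face of $\Phi_T(S')$ and has a smaller dimension. In either case $d_T(S)\le d_T(S')-1\le n$, which is (4.3). □

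We next show that every certificate is realized by a perturbation.

**Lemma 4.5.** *Let $(\mu,w)$ be a certificate of the first kind for $(a,T,P)$. Then there are $a^k\to a$, $w^k\to w$ and $\mu^k\to\mu$ such that $\mu^k\in\Lambda_T(a^k)$ and*

$$\Pi_T(a^k)=\{\mu_K^k\},\qquad P\subset E_T(a^k),\qquad\langle w^k,a_i^k\rangle\ge0\quad(i\in T).$$

*Proof.* Put $S=P\cup\operatorname{supp}\mu$, $\Phi=\Phi_T(S)$ and $W=\operatorname{span}\Phi$. From (4.1) and $\langle w,a\mu\rangle=0$ we get $w\perp a_i$ for $i\in S$. Hence the face $C_T\cap w^\perp$ contains $\Phi$.

Choose $w'$ with $\langle w',\cdot\rangle\ge0$ on $C_T$ and $C_T\cap(w')^\perp=\Phi$. For large $k$, put $w^k=w+w'/k\neq0$ and $H_k=(w^k)^\perp$. Then $W\subset H_k$, and $\langle w^k,a_i\rangle>0$ for every $i\in T\cap F$ with $a_i\notin\Phi$.

By (4.3), $\dim(H_k/W)\ge|S\cap K|-1$. So affinely independent families of $|S\cap K|$ points are dense among all such families in $H_k/W$. Since $w^k\to w$, we can choose configurations $\tilde a^k\to a$ such that:

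(a) the vectors $\tilde a_i^k$, $i\in S\cap K$, lie in $H_k$ and are affinely independent modulo $W$;

(b) $\langle w^k,\tilde a_i^k\rangle>0$ for $i\in(T\cap K)\setminus S$.

Define

$$t_k=1-\frac{|P\cap K|}{k},\qquad\mu^k=t_k\mu+\frac1k\mathbf 1_P,\qquad a^k=\tilde a^k\ominus\tilde a^k\mu^k .$$

The vector $\tilde a^k\mu^k$ lies in $H_k$ and tends to $0$. Hence $a^k\to a$, and $a^k$ also satisfies (a) and (b). By (2.1), $\mu^k\in\Lambda_T(a^k)$.

Let $\mu'\in\Lambda_T(a^k)$. The equation $\langle w^k,a^k\mu'\rangle=0$ shows that $\mu_i'>0$ only if $i\in S\cap K$, or $i\in F$ and $a_i\in\Phi$. Reducing $a^k(\mu'-\mu^k)=0$ modulo $W$ and using (a), we obtain $\mu_K'=\mu_K^k$. Thus $\mu'-\mu^k\in Z_T$, and

$$\frac1{t_k}\Big(\mu'-\frac1k\mathbf 1_P\Big)=\mu+\frac1{t_k}(\mu'-\mu^k)\in\mu+Z_T .$$

This vector is nonnegative outside $P$. By (4.2), $\mu_j'\ge1/k$ for all $j\in P$. □

**Lemma 4.6.** *If $(a,T,P)$ has a certificate $L$ of the second kind, then there are $a^k\to a$ with $a^k\in G_T$ and $P\subset E_T(a^k)$.*

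*Proof.* Let $Y=\operatorname{span}\{a_i:i\in T\}$, and write $\ker_Ta=L\oplus L'$. By (4.4),

$$\dim L'\le(|T|-\dim Y)-(|T|-n)=\dim Y^\perp .$$

Also $L'\cap(L+\mathbb R^{T\cap F})=\{0\}$. Indeed, if $\nu'=\nu+\eta$ with $\nu'\in L'$, $\nu\in L$ and $\eta\in\mathbb R^{T\cap F}$, then $\eta\in Z_T\subset L$, so $\nu'=0$. Hence there is a linear map $\Theta:\mathbb R^T\to Y^\perp$ that vanishes on $L+\mathbb R^{T\cap F}$ and is injective on $L'$.

Put $\tilde a_i^k=a_i+\Theta e_i/k$ for $i\in T$, leaving the other vectors unchanged. The fixed rows do not move, and

$$\ker_T\tilde a^k=\ker_Ta\cap\ker\Theta=L.$$

Now let $a^k=\tilde a^k\ominus(\tilde a^k\mathbf 1_P/k)$. Then $a^k\to a$ and, by (2.1),

$$\Lambda_T(a^k)=\{\mu'\in\mathbb R_+^T:\ \sigma(\mu')=1,\ \mu'-\mathbf 1_P/k\in L\}.$$

For $\mu\in L\cap\Lambda_T(a)$ and large $k$, this set contains $(1-|P\cap K|/k)\mu+\mathbf 1_P/k$. Since $L$ is $P$-monotone, each of its elements satisfies $\mu_j'\ge1/k$ for $j\in P$. □

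We can now prove the main result.

**Theorem 4.7.** (Mordukhovich normal cone to $\Omega$; any set of variable rows). *Let $V\subset J$ and $\omega=(x,A_V,b,v)\in\overline\Omega$ be arbitrary. Given $\omega^*=(x^*,A_V^*,b^*,v^*)$, define $a^*,P,Q$ by (2.2) and (2.3). Then $\omega^*\in N(\omega;\Omega)$ if and only if $x^*=-A^\top b^*$ and there is an index set $T$ with*

$$\{0\}\cup P\cup Q\subset T\subset\{0\}\cup\{i\in J:A_ix=b_i\}\tag{4.6}$$

*for which one of the following holds:*

(I) *there are a certificate $(\mu,w)$ of the first kind for $(a,T,P)$ and a number $t\ge0$ with $a_i^*=t\mu_iw$ for all $i\in K$;*

(II) *$a^*=0$ and $(a,T,P)$ has a certificate of the second kind.*

*Proof.* By Lemma 2.2 we have to describe $N((a,s);\Gamma)$, where $s=b-Ax$.

*Necessity.* Let $(a^k,s^k)\to(a,s)$ in $\Gamma$, and let $(a^{*k},b^{*k})\in\widehat N((a^k,s^k);\Gamma)$ converge to $(a^*,b^*)$. We may assume that $I_0(s^k)=T$ for all $k$, and that $b^{*k}$ is positive on $P$ and negative on $Q$. By Lemma 3.1, (4.6) holds and $P\subset E_T(a^k)$. If $a^*=0$, Lemma 4.4 gives (II), or (I) with $t=0$.

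Let $a^*\ne0$. For large $k$, condition (3.2) holds at $(a^k,s^k)$ with the vector $w^k=\sum_{i\in K}a_i^{*k}$, which converges to some $w$. By Lemma 2.1(i) we may take $\mu^k\in\Lambda_T(a^k)$ converging to some $\mu\in\Lambda_T(a)$. Then $a_i^*=\mu_iw$ for $i\in K$, so $w\ne0$.

The polytope $\Pi_T(a^k)$ is a single point. We may assume that the associated set $S'$ of Lemma 4.2 does not depend on $k$. It contains $P\cup\operatorname{supp}\mu$. Since $\langle w^k,a_i^k\rangle\ge0$ on $T$ and $S'$ is the support of a multiplier, $w^k\perp a_i^k$ for $i\in S'$. In the limit this gives (4.1). It also shows that the vectors $a_i^k$, $i\in S'$, lie in a hyperplane through the origin, so Lemma 4.2 yields $d_T(S')\le n$ and hence (4.3). Lemma 4.3 gives (4.2). Thus (I) holds with $t=1$.

*Sufficiency.* Put $s^k=s+\mathbf 1_{J\setminus T}/k$, so that $I_0(s^k)=T$. In case (I), take the sequences of Lemma 4.5 and put $a_i^{*k}=t\mu_i^kw^k$ for $i\in K$. In case (II), take the sequence of Lemma 4.6 and put $a^{*k}=0$. By Lemma 3.2, $(a^{*k},b^*)\in\widehat N((a^k,s^k);\Gamma)$. It remains to let $k\to\infty$. □

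**Remark 4.8.** If the vectors $a_i$, $i\in T$, span $\mathbb R^n$, the only candidate in (II) is $L=\ker_Ta$. If $V=J$, then $Z_T=\{0\}$, condition (4.2) is automatic, and (4.3) reads $|P\cup\operatorname{supp}\mu|\le n$.

**Remark 4.9.** Suppose that $\omega\in\Omega$ and that, as in [15, Definition 6.3], limits of Fréchet normals are taken only along points of $\Omega$. The normals with $a^*=0$ remain the same. Indeed, Lemma 2.1 lets us move the configurations $a^k$ in the sufficiency proof so that they have a multiplier with support $T$, while $P$ stays essential.

For $a^*\neq0$, one must add to (I) the conditions

$$\langle w,v\rangle=0,\qquad d_T(\{0\}\cup P\cup\operatorname{supp}\mu)\le n.$$

They are necessary because now $0\in S'$. They are sufficient because the proof of Lemma 4.5 does not use $0\notin P$ and applies to $P\cup\{0\}$; the zeroth coordinate is constant on $\mu+Z_T$, so (4.2) is preserved. Both conditions are automatic if $\mu_0>0$. Hence the two conventions agree when $V=\emptyset$, when the active rows are positively linearly independent, and on all normals with $v^*\ne0$.

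Changing the sign of $v^*$ in Theorem 4.7 gives the coderivative.

**Theorem 4.10.** (Normal coderivative; any set of variable rows). *Let $\omega=(x,A_V,b,v)\in\Omega$ and $v^*\in\mathbb R^n$. Then $(x^*,A_V^*,b^*)\in D^*\Psi(\omega)(v^*)$ if and only if $x^*=-A^\top b^*$ and, for some $T$ satisfying (4.6), condition* (I) *or* (II) *holds with*

$$a_0^*=v^*,\qquad a_i^*=(A_i^*)^\top+b_i^*x\quad(i\in V).$$

We spell out the two extreme choices of $V$. Below, $I=\{i\in J:A_ix=b_i\}$.

**Corollary 4.11.** (All rows are varying). *Let $V=J$, $\omega\in\Omega$ and $v^*\ne0$. Then $(x^*,A^*,b^*)\in D^*\Psi(\omega)(v^*)$ if and only if $P\cup Q\subset I$ and there is $\lambda\in\mathbb R_+^I$ with $A^\top\lambda=v$ such that*

$$x^*=-A^\top b^*,\qquad A^*=\lambda(v^*)^\top-b^*x^\top,$$

$$A_iv^*=0\ \ (i\in P\cup\operatorname{supp}\lambda),\qquad A_iv^*\ge0\ \ (i\in Q),$$

$$|P\cup\operatorname{supp}\lambda|\le n-1.\tag{4.7}$$

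*Proof.* Since $a_0^*=v^*\ne0$, only (I) can occur, and $t\mu_0>0$. Put $\lambda_i=\mu_i/\mu_0$ and use Remark 4.8. Conversely, take $T=\{0\}\cup P\cup Q\cup\operatorname{supp}\lambda$, $w=v^*$, $t=1+\sum_i\lambda_i$ and $\mu=(1,\lambda)/t$. □

Without (4.7), these conditions describe the upper estimate of [2]. The restriction matters already for $n=m=2$. Take $A_1=A_2=(1,0)$, $x=0$, $b=0$, $v=(1,0)^\top$ and $v^*=(0,1)^\top$. The estimate admits every $b^*\in\mathbb R^2$ and every $\lambda\ge0$ with $\lambda_1+\lambda_2=1$. The coderivative admits only $\lambda=(1,0)$ with $b_2^*\le0$, and $\lambda=(0,1)$ with $b_1^*\le0$.

The other extreme is the set already computed in [9]. We include it to show how Theorem 4.10 contains the estimate of [16].

**Corollary 4.12.** (The matrix is fixed). *Let $V=\emptyset$ and $\omega\in\Omega$. Then $(x^*,b^*)\in D^*\Psi(\omega)(v^*)$ if and only if $x^*=-A^\top b^*$ and there is $I'$ with $P\cup Q\subset I'\subset I$ such that*

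$$v\in\operatorname{pos}\{a_i:i\in I'\},\qquad\langle v,v^*\rangle=0,\qquad A_{I'}v^*\ge0,\qquad A_Pv^*=0,$$

*and the set $\{\lambda\in\mathbb R^{I'}:A^\top\lambda=v\}$ is $P$-monotone.*

*Proof.* Put $T=\{0\}\cup I'$. Every multiplier has $\mu_0=1$, and the last condition is (4.2). Condition (4.3) follows from (4.1), because $|K|=1$ and $\Phi_T(P\cup\operatorname{supp}\mu)\subset w^\perp$. This settles the case $v^*\ne0$.

Let $v^*=0$. A certificate of either kind gives a multiplier satisfying (4.2). Conversely, assume (4.2), and let $\nu\in\ker_Ta$ be nonnegative outside $P$. For $r>0$ we have $(\mu+r\nu)/(1+r\nu_0)\in\mu+Z_T$, so $\mu+r\nu\ge0$. Letting $r\to\infty$ gives $\nu\ge0$. Thus $\ker_Ta$ is a certificate of the second kind. □

In Corollary 4.12, the vector $-v^*$ lies in the face $\{u:A_{I'}u\le0,\ \langle v,u\rangle=0,\ A_Pu=0\}$ of the cone $\{u:A_{I'}u\le0\}\cap v^\perp$, and $x^*$ lies in the polar of this face. This is the conclusion of [16, Theorem 4.5].

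## 5. Complexity of the coderivative calculation

Condition (II) asks for a subspace, whereas the formulas for a fixed matrix ask only for index sets. We show that this difference is inherent in the problem.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of polynomial equations and inequalities with integer coefficients. It contains NP. We use two known results.

- A problem is in $\exists\mathbb R$ if its positive instances are exactly those having a witness, made of polynomially many real numbers and bits, that can be verified in polynomial time on a real RAM [4].
- The problem ETR-INV is $\exists\mathbb R$-complete [1]. It asks whether a given system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution $(\xi_1,\dots,\xi_r)\in[1/2,2]^r$.

Encoding arithmetic in planar configurations is a classical idea, going back to von Staudt and to Mnëv's universality theorem (see [17]). The encoding below is adapted to condition (II).

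**Theorem 5.1.** (Testing membership in the normal coderivative). *Consider the problem of deciding whether $(x^*,A_V^*,b^*)\in D^*\Psi(\omega)(v^*)$, where $n,m,V$ are part of the input, $\omega\in\Omega$, and all data are rational.*

(i) *The problem is in $\exists\mathbb R$. Its restrictions to $V=\emptyset$ and to $v^*\ne0$ are in* NP.

(ii) *It is $\exists\mathbb R$-hard, already for $V=J$, $v^*=0$, and matrices $A$ with positively linearly independent rows.*

*Proof.* (i) Let $X\subset\mathbb R^T$ be a subspace and $\mu\in\mathbb R^T_+$. By linear programming duality, $\mu+X$ is $P$-monotone if and only if for each $j\in P$ there is $c\in\mathbb R_+^{T\setminus P}$ with $c-e_j\perp X$ and $\langle c,\mu\rangle\le\mu_j$.

A witness for Theorem 4.10 consists of $T$, a multiplier $\mu$, such vectors $c$, and the following further data. In case (II), it includes a basis of $L$. In case (I), it includes $t$, $w$, and a vector exposing a face of $C_T$ that contains $\{a_i:i\in S\cap F\}$ and has dimension at most $n-|S\cap K|$, where $S=P\cup\operatorname{supp}\mu$. Gaussian elimination and sign tests verify the witness, so the problem is in $\exists\mathbb R$.

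For $V=\emptyset$, guess $I'$ in Corollary 4.12 and solve linear programs. For $v^*\ne0$, only (I) can occur, and we may take $t=1$. Then $w=\sum_{i\in K}a_i^*$ and $\mu_K$ are determined by the input. Once $T$ is guessed, the existence of a multiplier with this part $\mu_K$ is a linear feasibility problem. The set $\mu+Z_T$ depends only on $\mu_K$, and $\Phi_T(S)$ is the smallest face of $C_T$ containing $-a\mu_K+a\mathbf 1_{P\cap F}$. So (4.1)–(4.3) can be checked in polynomial time by linear programming.

(ii) Take an instance of ETR-INV and put $\xi_0=1$. Introduce three disjoint classes of indices,

$$R_1=\{\alpha_0,\dots,\alpha_r,\delta_1,\dots,\delta_r\},\qquad R_2=\{\beta_0,\dots,\beta_r\},\qquad R_3=\{\gamma_0,\dots,\gamma_r\},$$

with union $R$. A *triple* is an element $\tau$ of $R_1\times R_2\times R_3$. For $z\in\mathbb R^R$, write $z_\tau=(\rho_1,\rho_2,\rho_3)$ for its entries on $\tau$. We attach the following rules to triples. In rule 1, $0\le i\le r$; in rules 2–6, $1\le i\le r$.

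| | Triple | Rule |
|---|---|---|
| 1 | $(\alpha_i,\beta_i,\gamma_i)$ | $\rho_1=\rho_2=\rho_3$ |
| 2 | $(\alpha_i,\beta_0,\gamma_0)$ | $\rho_2=\rho_3,\ \ \rho_1\le2\rho_2,\ \ \rho_2\le2\rho_1$ |
| 3 | $(\alpha_0,\beta_i,\gamma_0)$ | $\rho_1=\rho_3$ |
| 4 | $(\alpha_0,\beta_0,\gamma_i)$ | $\rho_1=\rho_2$ |
| 5 | $(\delta_i,\beta_0,\gamma_0)$ | $\rho_1=\rho_3$ |
| 6 | $(\delta_i,\beta_0,\gamma_i)$ | $\rho_2=\rho_3$ |
| 7 | $(\alpha_i,\beta_0,\gamma_0)$, for each equation $\xi_i=1$ | $\rho_1=\rho_2$ |
| 8 | $(\alpha_i,\beta_j,\gamma_k)$, for each equation $\xi_i+\xi_j=\xi_k$ | $\rho_1+\rho_2=\rho_3$ |
| 9 | $(\delta_i,\beta_j,\gamma_0)$, for each equation $\xi_i\xi_j=1$ | $\rho_1=\rho_2$ |

Each rule is a list of inequalities $\ell(z_\tau)\ge0$ in which the absolute values of the coefficients sum to at most $3$. Let $Bz\ge0$ be the system formed by

$$\ell(z_\tau)+48\sum_{i\notin\tau}z_i\ge0\quad\text{for all these }(\tau,\ell),\qquad\quad 16\sum_{i\in R_h}z_i\ge\sum_{i\in R_{h'}}z_i\quad(h\ne h').$$

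Put $\Sigma=\{z\in\mathbb R_+^R:Bz\ge0\}$. This cone has three properties.

(a) The support of each nonzero $z\in\Sigma$ meets all three classes.

(b) If $z\in\Sigma$ is supported on a triple, it obeys the rules of that triple.

(c) If $z$ is supported on a triple, has its three entries in $[1/4,4]$, and obeys the rules of that triple, then $z\in\Sigma$.

The first two are immediate. For (c), note that for any other triple $\tau$ one has $\ell(z_\tau)\ge-12$ and $48\sum_{i\notin\tau}z_i\ge12$.

For a family $g=(g_i)_{i\in R}$ in $\mathbb R^2$, let $\Sigma_g=\{z\in\mathbb R_+^R:\sum_iz_ig_i=0\}$. This cone is generated by vectors with at most three nonzero entries. We claim that

$$\text{the instance is solvable}\quad\Longleftrightarrow\quad\{0\}\ne\Sigma_g\subset\Sigma\ \text{ for some }g.\tag{5.1}$$

Given a solution $\xi$, put

$$g_{\alpha_i}=\frac{(1,0)}{\xi_i},\qquad g_{\beta_i}=\frac{(0,1)}{\xi_i},\qquad g_{\gamma_i}=-\frac{(1,1)}{\xi_i},\qquad g_{\delta_i}=(1,1-\xi_i).\tag{5.2}$$

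The linear forms $(2,1)$, $(2,-3)$ and $(-2,1)$ are positive on the vectors indexed by $R_1\cup R_2$, $R_1\cup R_3$ and $R_2\cup R_3$, respectively. So $\Sigma_g$ is generated by vectors supported on triples. Up to scaling, these are

$$(\xi_i,\xi_j,\xi_k)\ \text{ on }(\alpha_i,\beta_j,\gamma_k),\qquad(1,\xi_i\xi_j,\xi_k)\ \text{ on }(\delta_i,\beta_j,\gamma_k).\tag{5.3}$$

They belong to $\Sigma$ by (c).

Conversely, let $\{0\}\ne\Sigma_g\subset\Sigma$. Call a triple *good* if it is the support of an element of $\Sigma_g$. By (a), a good triple exists. The three vectors of a good triple $\tau$ do not lie on a line through the origin, for otherwise $\Sigma_g$ would contain a nonzero vector with at most two nonzero entries. Hence they positively span $\mathbb R^2$. For $l\notin\tau$, the vector $-g_l$ is then a nonnegative combination of two of them. By (a), replacing the member of $\tau$ in the class of $l$ by $l$ gives a good triple.

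It follows that all triples are good. Each has a linear relation with positive coefficients, unique up to scaling, and by (b) this relation obeys the rules.

After a linear change of coordinates, $g_{\alpha_0}=(1,0)$ and $g_{\beta_0}=(0,1)$. Rule 1 gives $g_{\gamma_0}=-(1,1)$. Rule 2 gives $g_{\alpha_i}=(1,0)/\xi_i$ for some $\xi_i\in[1/2,2]$. By rules 3 and 4, $g_{\beta_i}$ and $g_{\gamma_i}$ are positive multiples of $g_{\beta_0}$ and $g_{\gamma_0}$, and by rule 1 both factors equal $1/\xi_i$. Rule 5 gives $g_{\delta_i}=(1,1-\theta_i)$ for some $\theta_i$. The relation on $(\delta_i,\beta_0,\gamma_i)$ is then $(1,\theta_i,\xi_i)$, so rule 6 gives $\theta_i=\xi_i$. Thus (5.2) and (5.3) hold, and rules 7–9 say that $\xi$ solves the instance. This proves (5.1).

It remains to express the right-hand side of (5.1) through the coderivative. Index the $p$ rows of $B$ by a set $P$ disjoint from $R$. Let $V=J=P\cup R$ and $n=p+3$. In $\mathbb R^n=\mathbb R^p\times\mathbb R\times\mathbb R^2$, put

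$$a_j=(e_j,0,0)\ \ (j\in P),\qquad a_i=(-Be_i,1,0)\ \ (i\in R),\qquad v=(0,1,0),$$

and take $x=0$, $b=0$. The space $\ker_{J_0}a$ is parametrized by $z\in\mathbb R^R$ through

$$\nu_R=z,\qquad\nu_P=Bz,\qquad\nu_0=\sum_{i\in R}z_i.\tag{5.4}$$

Its only nonnegative element with $\nu_0=0$ is zero, so the rows of $A$ are positively linearly independent. By (c), the indicator vector of $(\alpha_0,\beta_0,\gamma_0)$ lies in $\Sigma$, so $\omega=(0,A,0,v)\in\Omega$.

Take $b^*=\mathbf 1_P-\mathbf 1_R$, $x^*=-A^\top b^*$, $A^*=0$ and $v^*=0$. Then $a^*=0$, and (4.6) forces $T=J_0$. By (a) and (5.4), every multiplier satisfies $|P\cup\operatorname{supp}\mu|\ge p+4>n$. So (I) is impossible.

Under (5.4), the subspaces $L\subset\ker_{J_0}a$ with $\dim L\ge|J_0|-n=|R|-2$ correspond to the kernels of the maps $z\mapsto\sum_iz_ig_i\in\mathbb R^2$. Such an $L$ is $P$-monotone exactly when $\Sigma_g\subset\Sigma$. In that case it contains a multiplier exactly when $\Sigma_g\ne\{0\}$. By Theorem 4.10 and (5.1), $(x^*,0,b^*)\in D^*\Psi(\omega)(0)$ if and only if the instance of ETR-INV is solvable. The construction takes polynomial time. □
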